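\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wrd}[1]{\mathsf{#1}}

\title{Sums over coordinates and identity effects:\\ one short proof of rating impossibility for SGD and Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brugiapaglia, Liu and Tupper showed that, with certain encodings, feedforward networks trained by stochastic gradient descent (SGD) or Adam cannot extend the rule ``the two letters agree'' to new letters. Their result consists of an abstract principle and theorems verifying its hypothesis. The principle is a single substitution, and we do not improve on its proof. We simplify the verification, by treating SGD and Adam in one short argument under the original hypotheses. A network accesses its inputs only through sums over input coordinates. The summands are quadratic forms for SGD and even functions for Adam, and both invariance theorems follow without transforming any gradient or moment estimate. We also show that the companion theorem for recurrent networks is false as stated, and prove a corrected version.
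\end{abstract}

\section{Introduction}

Suppose a network is taught to accept $\wrd{BB}$, $\wrd{KK}$ and $\wrd{RR}$, and to reject $\wrd{BK}$, $\wrd{KR}$ and $\wrd{RB}$. We then show it $\wrd{YY}$ and $\wrd{YZ}$. A person would accept the first and reject the second, having noticed that what matters is whether the letters agree. A rule of this kind is called an \emph{identity effect}. Will the network find it?

\citet{marcus} argued that standard networks will not. Building on \citet{tupper}, \citet{blt} made this rigorous. Their Theorem~1 says that a learner gives the same rating to $w$ and $\tau(w)$ when both the learner and the training data are invariant under $\tau$. Their Theorems~4 and~6 supply the invariance of the learner, under orthogonal maps for SGD and under signed permutations for Adam. (We use the numbering of their arXiv version.) Together these give rating impossibility for trained networks, which is the result we reprove.

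The usual proof of invariance couples two training runs and checks that the transformation passes through each gradient and each update. It goes back at least to \citet{ng}; see also \citet{li}, \citet{abbe} and \citet{wang}, and \citet{boix} for an application to unseen symbols. For Adam, the proof of \citet{blt} takes three inductions, a separate calculation for the first step, different transformation rules for the two moments, and an identity for entrywise quotients.

The work closest to ours is that of \citet{wadia}. They observe that under SGD the first-layer activations obey a recursion involving the inputs only through their Gram matrix. We take from them the idea of following the activations. Their recursion is not available for Adam, which is not orthogonally invariant. We replace it by writing every column of the trained weight matrix as one common function of that column's own data. Descriptions of this kind are familiar for the hidden units of wide networks \citep{mei,yang}. Here we use one for input coordinates, where it is exact in every dimension.

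In the resulting proof the transformation appears only at the end, where it acts on a finite sum. All we need to know about the optimizer is that its update is linear (SGD) or odd (Adam). The gain has limits. Theorem~1 of \citet{blt}, which they name as their main result, already has a one-line proof, and we have no materially simpler one. For SGD alone, the coupling and Gram matrix arguments are about as short as ours. The simplification we claim concerns the result for both optimizers together.

Section~\ref{sec:main} contains the proofs, along with a counterexample to the theorem of \citet{blt} on recurrent networks. Section~\ref{sec:identity} returns to $\wrd{YY}$ and $\wrd{YZ}$. None of the proofs relies on a cited result.

\section{Main results}\label{sec:main}

Let $W$ be any set of inputs. A data set $D$ is a finite list of pairs $(w_a,r_a)\in W\times\R$, $a=1,\dots,n$. A learner $L$ trained on $D$ gives an input $w$ a rating $L(D,w)\in\R$, which may be random. For $\tau\colon W\to W$, let $\tau(D)$ be the list of pairs $(\tau(w_a),r_a)$. We write $\eqd$ for equality in distribution.

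\begin{thm}[Rating impossibility]\label{thm:abstract}
If $\tau(D)=D$ and $L(\tau(D),\tau(w))=L(D,w)$, then $L(D,\tau(w))=L(D,w)$. The same holds with $\eqd$ in the last two equalities.
\end{thm}

\begin{proof}
Substitute the first hypothesis into the second.
\end{proof}

Once $\tau(D)=D$, the second hypothesis and the conclusion are the same statement. All the work therefore lies in verifying that hypothesis for actual learners.

From now on $W=\R^d$ and $\tau(w)=Tw$ for a matrix $T$. The model is $f(B,Cw)$, where $C\in\R^{m\times d}$ holds the first-layer weights and the vector $B$ holds every other parameter. Fully connected feedforward networks of any depth have this form.

\subsection{Exact minimization, with or without regularization}

We first record Theorems~2 and~3 of \citet{blt}. The argument is theirs, and we include it for completeness. Consider the objective
\[
F(B,C)=\mathcal L\bigl(f(B,Cw_a),r_a : a=1,\dots,n\bigr)+\lambda\mathcal R(B,C),\qquad \lambda\ge0.
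\]

\begin{thm}\label{thm:min}
Suppose $F$ has a unique minimizer $(\hat B,\hat C)$ for each data set, and let $L(D,w)=f(\hat B,\hat Cw)$. Let $T$ be invertible, and suppose that either $\lambda=0$ or $\mathcal R(B,CT)=\mathcal R(B,C)$ for all $B,C$. Then $L(\tau(D),\tau(w))=L(D,w)$ for all $D$ and $w$.
\end{thm}

\begin{proof}
The objective for $\tau(D)$ is $F(B,CT)$. Its minimizer is $(\hat B,\hat CT^{-1})$, which gives $Tw$ the rating $f(\hat B,\hat Cw)$.
\end{proof}

\subsection{Gradient-based training}

Now the parameters start at a random point $(B_0,C_0)$ and are updated $k$ times, and $L(D,w)=f(B_k,C_kw)$. Step $i$ uses a batch $I_i\subseteq\{1,\dots,n\}$ and the objective
\[
F_i(B,C)=\mathcal L\bigl(f(B,Cw_a),r_a : a\in I_i\bigr)+\lambda\bigl(\mathcal R_1(B)+\|C\|_F^2\bigr),\qquad\lambda\ge0,
\]
which is assumed differentiable. We take $B_0$, $C_0$ and the sequence of batches to be independent, with the same distributions for $D$ and $\tau(D)$.

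Step $i$ subtracts $\theta_i\psi_i(g_0,\dots,g_i)$ from each scalar parameter. Here $\theta_i$ is a prescribed step size, and $g_s$ is the derivative of $F_s$ with respect to that parameter at $(B_s,C_s)$. For SGD and for Adam \citep{kingma}, respectively,
\begin{equation}\label{eq:psi}
\psi_i=g_i
\qquad\text{and}\qquad
\psi_i=\frac{(1-\rho_1)\sum_{s\le i}\rho_1^{\,i-s}g_s}{\sqrt{(1-\rho_2)\sum_{s\le i}\rho_2^{\,i-s}g_s^2}},
\end{equation}
where $0<\rho_1,\rho_2<1$ and $0/0$ is read as $0$. The first function is linear in $(g_0,\dots,g_i)$ and the second is odd. The Appendix matches these conventions with those of \citet{blt}.

Let $X=[\,w_1\ \cdots\ w_n\ \ w\,]$ have the training inputs and the test input as its columns, and put $Z_i=C_iX$. The rating is determined by $B_k$ and the last column of $Z_k$. We can write $F_i(B,C)=G_i(B,CX)+\lambda\|C\|_F^2$, so the chain rule gives the backpropagation formula
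\begin{equation}\label{eq:backprop}
\begin{gathered}
\nabla_BF_i(B_i,C_i)=\nabla_BG_i(B_i,Z_i),\\
\nabla_CF_i(B_i,C_i)=E_iX^\top+2\lambda C_i,
\qquad E_i=\nabla_ZG_i(B_i,Z_i).
\end{gathered}
\end{equation}
Here the second argument of $G_i$ ranges over the linear space $V=\{CX:C\in\R^{m\times d}\}$. On this space $G_i$ inherits differentiability from $F_i$, because $C\mapsto CX$ has a linear right inverse on $V$. Neither $V$ nor $G_i$ changes when $X$ is multiplied on the left by an invertible matrix.

The next statement contains Theorems~4 and~6 of \citet{blt}.

\begin{thm}[Rating impossibility for SGD and Adam]\label{thm:main}
Suppose that training is by SGD and $T$ is orthogonal, or that training is by Adam and $T$ is a signed permutation matrix. If $C_0T\eqd C_0$, then for all $D$ and $w$,
\[
L(\tau(D),\tau(w))\eqd L(D,w).
\]
In particular, $L(D,\tau(w))\eqd L(D,w)$ whenever $\tau(D)=D$.
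\end{thm}

\begin{proof}
Condition on $B_0$ and the batches. To input coordinate $j$ attach the vector $p_j=(c_j,x_j)$, where $c_j$ is column $j$ of $C_0$ and $x_j$ is column $j$ of $X^\top$. By \eqref{eq:backprop}, column $j$ of $C_i$ is $h_i(p_j)$, where the functions $h_i(c,x)$ are defined, with $\psi_i$ acting entrywise, by
\[
h_0=c,\qquad
h_{i+1}=h_i-\theta_i\,\psi_i\bigl(E_0x+2\lambda h_0,\ \dots,\ E_ix+2\lambda h_i\bigr).
\]
Hence
\begin{equation}\label{eq:sum}
Z_i=\sum_{j=1}^d q_i(p_j),\qquad q_i(c,x)=h_i(c,x)\,x^\top .
\end{equation}
Whatever the matrices $E_s$ are, $h_i$ is linear in $(c,x)$ for SGD and odd for Adam. So the entries of $q_i$ are quadratic forms for SGD and even functions for Adam. Moreover, $q_i$ and $B_i$ are determined by the earlier sums $Z_0,\dots,Z_{i-1}$. The rating therefore depends on $p_1,\dots,p_d$ only through sums of such functions.

All such sums are unchanged by the substitution $p_j\mapsto\sum_l T_{jl}\,p_l$. Indeed, an orthogonal $T$ preserves $\sum_jp_jp_j^\top$, and a signed permutation only reorders the $p_j$ and changes their signs. This substitution turns $(C_0,X)$ into $(C_0T^\top,TX)$, so these two pairs give the same rating. Finally, $C_0T^\top\eqd C_0TT^\top=C_0$.
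\end{proof}

The proof gives two further facts. First, $X$ may contain several test inputs, so the conclusion holds for the joint distribution of their ratings. Second, we never used that $E_i$ and $\nabla_BG_i$ are true derivatives, only that they are computed from $(B_i,Z_i)$ by a fixed rule. The theorem therefore also holds for backpropagation through ReLU units, with any fixed value for the derivative at zero.

\subsection{Recurrent networks}

A recurrent network applies the same input weights to each letter, so its rating of a word $(u,v)$ has the form $f(B,Cu,Cv)$. We train it as above, with this expression in place of $f(B,Cw)$.

\begin{thm}\label{thm:rnn}
Let the optimizer, $T$ and $C_0$ be as in Theorem~\ref{thm:main}, with $T$ now acting on single letters. If $T$ fixes every letter that occurs in $D$, then
\[
L(D,(Tu,Tv))\eqd L(D,(u,v)).
\]
In particular, if $Tu=u$, then
\begin{equation}\label{eq:rnn}
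L(D,(u,Tv))\eqd L(D,(u,v)).
\end{equation}
\end{thm}

\begin{proof}
Let the columns of $X$ be the individual letters of the training words, followed by $u$ and $v$. The loss and the rating again depend on $C$ only through $CX$, so the proof of Theorem~\ref{thm:main} applies unchanged. Passing from $X$ to $TX$ keeps $D$ and replaces $(u,v)$ by $(Tu,Tv)$.
\end{proof}

Theorem~5 of \citet{blt} asserts \eqref{eq:rnn} without the condition $Tu=u$. It assumes training by SGD, a symmetric orthogonal $T$ fixing the training letters, $C_0T\eqd C_0$, a differentiable model and additive loss, and no penalty on $C$. That assertion is false, as the following example shows.

Encode the letters by the standard basis of $\R^{26}$. Let $D$ avoid $\wrd Y$ and $\wrd Z$, and let $T$ exchange these two coordinates. Take $m=1$, the squared error loss, $\lambda=0$, independent standard normal entries for $C_0$, and
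\[
f(B,Cu,Cv)=\exp\bigl(-(Cv-Cu)^2\bigr).
\]
This is a recurrent network: its state $s$ starts at $0$, becomes $Cx-s$ on reading a letter $x$, and is read out as $e^{-s^2}$. All the assumptions hold. The weights $c_{\wrd Y}$ and $c_{\wrd Z}$ do not enter the objective, so they keep their initial values. Thus, almost surely,
\[
L(D,\wrd{YY})=1,\qquad L(D,\wrd{YZ})=\exp\bigl(-(c_{\wrd Z}-c_{\wrd Y})^2\bigr)<1 .
\]

The original proof passes from $C_k\eqd C_kT$ to equality in distribution of $(C_ku,C_kv)$ and $(C_ku,C_kTv)$, which does not follow. The same step occurs in the invariance theorem for graph models $f(B,Gu+Hv,Hu+Gv)$ in Section~3.1 of \citet{dinverno}. There the choice $f(B,s,t)=\exp(-\|s-t\|^2)$ gives a counterexample in the same way, since $s-t=(G-H)(u-v)$.

\section{Application to identity effects}\label{sec:identity}

\subsection{Orthonormal and one-hot encodings}

We return to feedforward models. Encode the letters by orthonormal vectors, and a word by concatenating the codes of its letters. Let $y$ and $z$ be the codes of $\wrd Y$ and $\wrd Z$, and suppose neither letter occurs in $D$. Put
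\[
T=I-\nu\nu^\top,\qquad \nu=(0,\,y-z).
\]
Since $\|\nu\|^2=2$, this is a reflection. It fixes every training word and exchanges $(y,y)$ with $(y,z)$. For one-hot codes it is a permutation matrix.

Suppose $C_0T\eqd C_0$, as is the case for i.i.d.\ centered normal entries. The joint form of Theorem~\ref{thm:main} gives
\[
\bigl(L(D,\wrd{YY}),\,L(D,\wrd{YZ})\bigr)\eqd\bigl(L(D,\wrd{YZ}),\,L(D,\wrd{YY})\bigr)
\]
for SGD with any orthonormal encoding, and for Adam with the one-hot encoding. So the network rates $\wrd{YY}$ strictly above $\wrd{YZ}$ with probability at most $1/2$, whatever its depth and however long it is trained. For the learners of Theorem~\ref{thm:min} the two ratings are equal. This covers an $\ell^2$ penalty on $C$, and for one-hot codes also an $\ell^1$ penalty.

\subsection{Adversarial inputs for other encodings}

We used only that $y$ and $z$ are orthonormal and orthogonal to the training letters. Given arbitrary codes for $\wrd A,\dots,\wrd X$ in dimension at least $26$, we can choose orthonormal vectors $\alpha,\beta$ orthogonal to all $24$ of them. Under SGD with i.i.d.\ centered normal entries in $C_0$, the ratings of $(\alpha,\alpha)$ and $(\alpha,\beta)$ are then exchangeable in the same sense, although only the first input has identical halves.

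\section{Conclusion}

Rating impossibility for SGD and Adam follows from the single formula \eqref{eq:sum}. The formula also accounts for the different hypotheses on the two methods. A linear update yields sums of quadratic forms, which survive every orthogonal change of coordinates. An odd update yields sums of even functions, which survive signed permutations.

When weights are shared between the two positions of a word, the argument applies only to transformations that act on both letters alike. No such transformation takes $\wrd{YY}$ to $\wrd{YZ}$, and our counterexample shows that a recurrent network can separate these words. The failure to generalize that \citet{blt} observed in their LSTM experiments thus needs an explanation that uses more than the form $f(B,Cu,Cv)$.

\section*{Appendix}

We check that our description of training covers that of \citet{blt}.

They define Adam entrywise by the moment recursions
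\[
M^{(t)}_0=0,\qquad M^{(t)}_{i+1}=\rho_tM^{(t)}_i+(1-\rho_t)\,g_i^{\,t}\qquad(t=1,2),
\]
and the step $-\theta_iM^{(1)}_{i+1}/\sqrt{M^{(2)}_{i+1}}$. Solving the recursions gives \eqref{eq:psi}. The denominator vanishes only when $g_0=\dots=g_i=0$, in which case we leave the parameter unchanged. The bias corrections and the constant added to the denominator by \citet{kingma} keep $\psi_i$ odd, so they are covered as well.

For SGD, they ask only that each batch be independent of the iterates computed before it. The distribution of $(B_{i+1},C_{i+1})$ is then determined by those of $(B_i,C_i)$ and $I_i$. We may therefore redraw the batches independently of each other and of the initialization, without changing the distribution of the ratings.

\end{document}
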